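# Convergence of Least-Squares Learning with Hidden States and Private Information: An Elementary Proof under Amended Hypotheses

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of an amended form of the proposition in which Marcet and Sargent characterize the limits of least-squares learning by differentially informed agents. Read literally, three of its four parts are false. We keep all four conclusions and amend the hypotheses. We strengthen the boundedness assumption, restrict the projection facility, require Lyapunov stability for convergence, and require noise in an unstable direction for nonconvergence. Examples show that none of these amendments can be deleted. The proof, for continuously differentiable coefficients, rests on one identity for the second moments of the state and one inequality for the difference between two sample paths.

## I. Introduction

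This paper revisits proposition 1 of Marcet and Sargent (1989a). The proposition concerns a linear economy with two types of agents, each of whom sees part of the state and forecasts by recursive least squares. It says that beliefs converge to a rational expectations equilibrium that attracts an associated differential equation, and that they converge neither to a nonequilibrium point nor to a linearly unstable equilibrium. It also identifies the relevant eigenvalues.

Marcet and Sargent print no proof. They refer to a companion paper (1989b), which reduces the problem to theorems of Ljung (1977). Later treatments, such as Evans and Honkapohja (1998, 2001), also rest on general theorems about stochastic approximation. For convergence these combine the estimates of Benveniste, Métivier, and Priouret (1990) with a converse Lyapunov theorem. For instability one needs a theorem on avoidance of traps, whose standard proofs pass through an invariant manifold.¹

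We use none of these results. The least-squares update is linear in the outer product of the state, and the outer product obeys a linear recursion. This gives an exact decomposition of the update, from which convergence follows by Gronwall's inequality. To prove nonconvergence we compare two sample paths that share a past. If both stay near an unstable equilibrium, then a certain present value of their future shocks must be nearly the same. That present value has too much variance for this to be nearly certain.²

The printed statement cannot be proved, because its first three parts have counterexamples. We prove its four conclusions after adding conditions on boundedness, stability, the projection facility, and the noise.³ We show that no added condition can be deleted, but do not claim that each is the weakest possible. We also take the derivatives in the original assumptions to be continuous.

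Section II sets out the model and the proposition, and Section III contains the whole proof. Section IV gives the counterexamples. Section V notes what else the proof yields.

> ¹ See Pemantle (1990), Brandière and Duflo (1996), and the corrected formulation of Raimond and Tarrès (2023, theorem 2.2.4). At a saddle, the last requires a Hölder continuous derivative, square-summable perturbations, and bounded conditional moments of the noise. The present model need not have any of these. Barakat et al. (2021) allow a time-varying mean field by using a nonautonomous invariant manifold. Closest to our argument is the pathwise Lyapunov–Perron method of Qiu et al. (2026). They need no excitation by the noise, but assume invertible update maps and an initial condition with a density.
>
> ² The ingredients have precedents. The decomposition is an explicit case of the Poisson equation method of Benveniste et al. (1990). Tracking a differential equation pathwise is standard (Kushner and Clark 1978; Benaïm 1999). Inequality (12) below is a form of the Hadamard–Perron cone estimate. Jin et al. (2017) compare two trajectories near a saddle point, and Pemantle (1990) derives nonconvergence from a uniform probability of escape. Solving unstable roots forward is familiar from Blanchard and Kahn (1980).
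>
> ³ Ljung's own theorems include a boundedness condition on the whole state and a nondegeneracy condition on the noise. Moreno and Walker (1994) observed that his projection theorem does not cover decentralized agents with differing information.

## II. The Model and an Amended Proposition

The state is a vector $z_t$. Agent $j\in\{a,b\}$ observes the $n_j$-vector $z_{jt}=e_jz_t$ and forecasts $z_{k(j),t}=e_{k(j)}z_t$ by $\beta_jz_{j,t-1}$, where the $e$'s are fixed matrices. With $\beta=(\beta_a,\beta_b)$, the state obeys

$$z_t=T(\beta_{t-1})z_{t-1}+V(\beta_{t-1})\epsilon_t. \tag{1}$$

The shocks have mean zero and covariance matrix $\Omega$.

Let $D_s$ be the open set on which $T$ and $V$ are defined and $T$ has spectral radius below one. For $\beta\in D_s$, let $M(\beta)$ solve $M=TMT'+V\Omega V'$. Put $M_j=e_jMe_j'$ and, where $M_j$ is nonsingular, $S_j=e_{k(j)}TMe_j'M_j^{-1}$. An equilibrium $\beta_f$ is a fixed point of $S=(S_a,S_b)$.

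Agent $j$ carries an estimate $\theta_{jt}=(\beta_{jt},R_{jt})$. With $\gamma_t=1/(t+1)$ and weights $\alpha_{jt}\to1$, he computes a trial value $\bar\theta_{j,t+1}$ from

$$\bar\beta_{j,t+1}'=\beta_{jt}'+\gamma_t\alpha_{jt}R_{jt}^{-1}z_{j,t-1}\,(z_{k(j),t}-\beta_{jt}z_{j,t-1})', \tag{2a}$$

$$\bar R_{j,t+1}=R_{jt}+\gamma_t(\alpha_{jt}z_{jt}z_{jt}'-R_{jt}). \tag{2b}$$

His projection facility consists of nonempty sets $D_{2j}\subset D_{1j}$. He adopts the trial value if it lies in $D_{1j}$. Otherwise he is *reset* to some point of $D_{2j}$. We write $\theta=(\theta_a,\theta_b)$ and $D_i=D_{ia}\times D_{ib}$. Initial and reset values of $R_j$ are symmetric and positive definite, so that (2) is always defined. Shocks after date $t$ are independent of the history $\mathcal F_t$, which includes the reset choices.

The associated differential equation $d\theta/d\tau=g(\theta)$ is

$$\frac{d\beta_j'}{d\tau}=R_j^{-1}M_j(\beta)[S_j(\beta)-\beta_j]',\qquad \frac{dR_j}{d\tau}=M_j(\beta)-R_j. \tag{3}$$

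The inverse of $M_j$ cancels in (3). Hence $g$ is defined on the open set $\Theta$ where $\beta\in D_s$ and both $R_j$ are nonsingular. Let $\theta_f$ be the rest point with $\beta=\beta_f$, and let $D_A\subset\Theta$ be the set of points whose trajectories converge to it. Put $h=Dg(\theta_f)$, and let $\mathcal M$ be the derivative of $S(\beta)-\beta$ at $\beta_f$.

Marcet and Sargent's assumptions 1–6 are recalled in the Appendix. Their remaining assumption concerns the facility.

**Assumption 7.** $D_2$ is closed, $D_1$ is open and bounded, and $\beta\in D_s$ throughout $D_1$. Trajectories of (3) that start in $D_2$ remain in a closed subset of $D_1$.

For the convergence statement we replace assumption 6 and supplement assumption 7.

**Assumption 6′.** Almost surely there is a sequence of dates $t\to\infty$ along which $z_t$ is bounded and $\theta_t,\theta_{t+1}$ remain in a compact subset of $D_A$.

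**Assumption 7′.** The rest point $\theta_f$ is Lyapunov stable. In addition, either (a) $\theta_t\in D_2$ whenever some agent is reset at $t$, or (b) the closure $\bar D_1$ lies in $\Theta$, and trajectories starting in $\bar D_1$ lie in $D_1$ at all positive times.

The nonconvergence statements require a facility that does not itself manufacture limits.

**Assumption 8.** For each $j$, either there is no facility ($D_{1j}$ is the whole space), or $D_{1j}$ is open and $D_{2j}$ is a compact set on which $R_j$ is nonsingular.

Finally, consider the stationary economy with beliefs fixed at $\beta_f$. Let $q_t$ stack the regression scores

$$(z_{k(j),t}-\beta_{jf}z_{j,t-1})\,z_{j,t-1}'M_j(\beta_f)^{-1},\qquad j=a,b,$$

and let $\Gamma=\lim_n n^{-1}\operatorname{Var}(q_1+\dots+q_n)$. The proof shows that this limit exists. Let $\Pi_0$ be the spectral projection of $\mathcal M$ for its eigenvalues with positive real part.

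**Assumption 9.** (a) For each $j$ and each point of $D_{2j}$ of the form $(\beta_{jf},R)$, the segment from that point to $\theta_{jf}$ lies in $D_{1j}$. (b) $\Pi_0\Gamma\ne0$.

**Proposition 1.** Let $(\theta_t,z_t)$ be generated as above, and let assumptions 1–5 hold.

i) If assumptions 6′, 7, and 7′ hold and $D_1\subset D_A$, then $P[\beta_t\to\beta_f]=1$.

ii) Let $\hat\beta\in D_s$ differ from $\beta_f$, with both $M_j(\hat\beta)$ positive definite. If assumption 8 holds, then $P[\beta_t\to\hat\beta]=0$.

iii) If $h$ has an eigenvalue with positive real part and assumptions 8 and 9 hold, then $P[\beta_t\to\beta_f]=0$.

iv) The eigenvalues of $h$ are those of $\mathcal M$, together with $-1$ repeated $n_a^2+n_b^2$ times.

The printed proposition has assumption 6 in place of 6′ and omits 7′, 8, and 9. Case (b) of assumption 7′ formalizes the authors' own explanation of statement i, that trajectories point inward at the boundary. In that case assumption 6′ asks only that the whole state, hidden part included, be bounded along a subsequence. Case (a) corresponds to Ljung's joint projection. Assumption 9a holds if each $D_{1j}$ is convex and contains $\theta_{jf}$. Given an unstable eigenvalue, assumption 9b holds if $\Gamma$, the asymptotic covariance matrix of least squares in the equilibrium economy, is nonsingular.

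## III. A Proof of the Proposition

We use only textbook tools: the Borel–Cantelli, Kronecker, and Gronwall lemmas, the convergence of $L^2$-bounded martingales, and the following two facts. Lévy's zero-one law says that $P(G\mid\mathcal F_t)\to1_G$ almost surely for $G\in\mathcal F_\infty$. Burkholder's inequality gives $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$ for finite-dimensional martingale differences $d_i$, where $\|\cdot\|_p$ is the $L^p$ norm.

Statement iv is immediate. At $\theta_f$ we have $S(\beta)-\beta=0$ and $R_j^{-1}M_j=I$. Differentiating (3), with $\beta$ listed before $R$, therefore gives

$$h=\begin{pmatrix}\mathcal M&0\\ *&-I\end{pmatrix}. \tag{4}$$

### A. An Identity

Stack $z_t$ over $z_{t-1}$ to form $x_t$, and put $X_t=x_tx_t'$. Then $x_{t+1}=A(\beta_t)x_t+B(\beta_t)\epsilon_{t+1}$, where

$$A=\begin{pmatrix}T&0\\ I&0\end{pmatrix},\qquad B=\begin{pmatrix}V\\0\end{pmatrix}.$$

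With $A$ and $B$ evaluated at $\beta_t$,

$$X_{t+1}=AX_tA'+B\Omega B'+m_{t+1}, \tag{5}$$

where $m_{t+1}=Ax_t\epsilon_{t+1}'B'+B\epsilon_{t+1}x_t'A'+B(\epsilon_{t+1}\epsilon_{t+1}'-\Omega)B'$ has conditional mean zero.

For $\beta\in D_s$ the operator $\Lambda(\beta):X\mapsto X-AXA'$ is invertible, and $N(\beta)=\Lambda(\beta)^{-1}(B\Omega B')$ is the stationary mean of $X_t$. Equation (5) says that

$$\Lambda(\beta_t)[X_t-N(\beta_t)]=X_t-X_{t+1}+m_{t+1}.$$

The update (2) has the form $\bar\theta_{t+1}=\theta_t+\gamma_t[\alpha_tL(\theta_t)X_t-J\theta_t]$. Here $L(\theta)$ is a linear operator, $J(\beta,R)=(0,R)$, and $\alpha_t$ multiplies agent $j$'s coordinates by $\alpha_{jt}$. In this notation $g(\theta)=L(\theta)N(\beta)-J\theta$. Define

$$g_t(\theta)=\alpha_tL(\theta)N(\beta)-J\theta,\qquad U=L\Lambda^{-1},\qquad \xi_{t+1}=\alpha_tU(\theta_t)m_{t+1}.$$

For $\theta_t\in\Theta$ we obtain the identity

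$$\bar\theta_{t+1}-\theta_t=\gamma_t[g_t(\theta_t)+\xi_{t+1}]+\gamma_t\alpha_tU(\theta_t)(X_t-X_{t+1}). \tag{6}$$

The functions $g$ and $U$ are $C^1$ on $\Theta$, and so are Lipschitz on compact subsets. Also $g_t\to g$ and $Dg_t\to Dg$ uniformly on compact subsets.

Fix $\delta=1/12$. Two facts hold almost surely.

**(F1)** $|\epsilon_t|\le t^\delta$ for all large $t$.

**(F2)** As $r\to\infty$, the sums $\sum_{i=r}^{t-1}\gamma_i\xi_{i+1}$ tend to zero uniformly over stretches on which $|x_i|\le i^{1/4}$ and $\theta_i$ stays in a given compact subset of $\Theta$. The same is true of $\sum\gamma_im_{i+1}$, with $\beta_i$ in a compact subset of $D_s$.

The first follows from assumption 5 and Borel–Cantelli. For the second, multiply the $i$th term by the indicator of the stated conditions at date $i$. The resulting martingale differences have variances $O(i^{-3/2})$, so their series converges. A countable family of compact sets suffices.

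**Lemma 1.** Given a compact $K\subset\Theta$ and $c>0$, there are constants $C$ and $s_0$ with the following property. Let $s_0\le s<t$. Suppose that $\theta_s,\dots,\theta_{t-1}\in K$, that no reset occurs strictly between $s$ and $t$, that $|x_s|\le cs^\delta$, and that $|\epsilon_i|\le i^\delta$ for $s<i\le t$. Then $|x_i|\le Ci^\delta$ for $s\le i\le t$, and for $s\le r<t$,

$$\Big|\bar\theta_t-\theta_r-\sum_{i=r}^{t-1}\gamma_i[g_i(\theta_i)+\xi_{i+1}]\Big|\le Cr^{-2/3}. \tag{7}$$

*Proof.* The norm defined by $|x|_\beta^2=\sum_{k\ge0}|A(\beta)^kx|^2$ depends continuously on $\beta$ and satisfies $|A(\beta)x|_\beta^2=|x|_\beta^2-|x|^2$. Hence there are $\rho<1$ and $C_0$ such that, on $K$,

$$|A(\beta)x+B(\beta)\epsilon|_\beta\le\rho|x|_\beta+C_0|\epsilon|.$$

Choose $C_1$ so large that $\rho C_1+C_0<C_1$ and $|x_s|_{\beta_s}\le C_1s^\delta$.

Suppose that $|x_i|_{\beta_i}\le C_1i^\delta$ with $i<t$. Then $|x_{i+1}|_{\beta_i}\le(\rho C_1+C_0)(i+1)^\delta$. If $i+1<t$, then $\theta_{i+1}-\theta_i=O(i^{2\delta-1})$ by (2). For large $s_0$, passing to the norm at $\beta_{i+1}$ thus costs a factor less than $C_1/(\rho C_1+C_0)$. Induction gives the bound on $x_i$.

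Now sum (6), writing $H_i=\gamma_i\alpha_iU(\theta_i)$. Summation by parts shows that the vector in (7) equals

$$H_rX_r-H_{t-1}X_t+\sum_{i=r+1}^{t-1}(H_i-H_{i-1})X_i.$$

We have $X_i=O(i^{2\delta})$, $H_i=O(i^{-1})$, and, using assumption 4, $H_i-H_{i-1}=O(i^{2\delta-2})$. The total is $O(r^{4\delta-1})=O(r^{-2/3})$. ∎

### B. Convergence: Statement i

Let $\phi_\tau$ be the flow of (3), and put $\tau(r,t)=\sum_{i=r}^{t-1}\gamma_i$. Assumption 7 and $D_1\subset D_A$ place $\theta_f$ in the open set $D_1$. Each point of $D_A$ has a neighborhood that the flow carries, at some time, into any prescribed ball about $\theta_f$. Thus $D_A$ is open and, by Lyapunov stability, $\phi_\tau\to\theta_f$ uniformly on its compact subsets. In particular, if $K\subset D_A$ is compact, so is

$$K^+=\{\phi_\tau(\theta):\theta\in K,\ \tau\ge0\}\cup\{\theta_f\}\subset D_A.$$

Fix a sample path satisfying (F1), (F2), and assumption 6′. Call an infinite set of dates $s$ *good* if along it $x_s=O(s^\delta)$ and $\theta_s$ stays in a compact set $K_0\subset D_A$. The dates $t+1$ of assumption 6′ form a good set.

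Given a good set, let $K\subset D_A$ be a compact neighborhood of $K_0^+$. Let $n(s)\le\infty$ be the first date after $s$ at which a reset occurs or $\theta_t\notin K$. Limits below are taken as $s\to\infty$ in the good set.

Fix $\tau_0$, and consider finite dates $s\le r<t\le n(s)$ with $\tau(r,t)\le\tau_0+1$. By (7) and (F2),

$$\bar\theta_t=\theta_r+\sum_{i=r}^{t-1}\gamma_ig(\theta_i)+o(1)$$

uniformly. The points $\phi_{\tau(r,i)}(\theta_r)$ satisfy the same equation with error $O(1/r)$. Since $g$ is Lipschitz on $K^+$, Gronwall's lemma gives, uniformly in such $r$ and $t$,

$$\bar\theta_t-\phi_{\tau(r,t)}(\theta_r)\to0. \tag{8}$$

The restriction on elapsed time can be removed. If $\tau(s,t)>\tau_0+1$, apply (8) with an $r$ for which $\tau_0\le\tau(r,t)\le\tau_0+1$. When $\tau_0$ is large, both $\phi_{\tau(r,t)}(\theta_r)$ and $\phi_{\tau(s,t)}(\theta_s)$ are uniformly close to $\theta_f$. Therefore

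$$\sup_{s<t\le n(s)}\big|\bar\theta_t-\phi_{\tau(s,t)}(\theta_s)\big|\to0. \tag{9}$$

For large $s$ these trial values lie in $K$, so $n(s)$ is simply the first reset date after $s$. If there are only finitely many resets, then $n(s)=\infty$ eventually, and (9) gives $\theta_t\to\theta_f$.

Suppose instead that there are infinitely many. Then the dates $n(s)$ form another good set. Indeed, lemma 1 bounds $x_{n(s)}$, while $\theta_{n(s)}$ lies in a compact subset of $D_A$, namely $D_2$ in case (a) of assumption 7′ and $\bar D_1$ in case (b). We may therefore take our good set to consist of reset dates.

In case (a), (9) puts $\bar\theta_{n(s)}$ within $o(1)$ of $D_2^+$, a compact subset of $D_1$. This contradicts $\bar\theta_{n(s)}\notin D_1$.

In case (b), $[\phi_\tau(\bar D_1)]^+$ is a compact subset of $D_1$ for every $\tau>0$. Hence (9) forces $\tau(s,n(s))\to0$, and so $\bar\theta_{n(s)}-\theta_s\to0$. The same holds between $n(s)$ and $n(n(s))$. Now $D_{2j}$ is a positive distance from the complement of $D_{1j}$. An agent reset at a late date $s$ is therefore reset at neither of the next two reset dates. The other agent must be reset at both, which is impossible for the same reason. ∎

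### C. Possible Limits: Statement ii

**Lemma 2.** Let $\hat\beta\in D_s$. Almost surely on $\{\beta_t\to\hat\beta\}$, we have $x_t=O(t^\delta)$ and $t^{-1}\sum_{i<t}X_i\to N(\hat\beta)$.

*Proof.* For large $t$, $A(\beta_t)$ contracts the norm $|\cdot|_{\hat\beta}$ by a fixed factor. With (F1) this gives the first claim. By (F2) and Kronecker's lemma, the averages of $m_i$ tend to zero. Averaging (5) then shows that $Y_t=t^{-1}\sum_{i<t}X_i$ satisfies

$$\Lambda(\hat\beta)[Y_t-N(\hat\beta)]=o(1+\operatorname{tr}Y_t).$$

Since $\Lambda(\hat\beta)$ is invertible, $Y_t\to N(\hat\beta)$. ∎

Work on the event $\beta_t\to\hat\beta$, with both $M_j(\hat\beta)$ positive definite. Fix $j$ and put $\hat\theta_j=(\hat\beta_j,M_j(\hat\beta))$. By (2b), the increments of $tR_{jt}$ between resets are $\alpha_{jt}z_{jt}z_{jt}'$. If $j$ is not reset strictly between $s$ and $t$, lemma 2 therefore gives

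$$\bar R_{jt}=\frac st R_{js}+\Big(1-\frac st\Big)M_j(\hat\beta)+o(1) \tag{10}$$

as $s\to\infty$, uniformly in $t>s$. If $j$ is reset only finitely often, it follows that $\theta_{jt}\to\hat\theta_j$.

Suppose that $j$ is reset infinitely often, and let $s$ run through his reset dates. By assumption 8, $R_{js}$ stays in a compact set of positive definite matrices. So (10) keeps $R_{jt}^{-1}$ bounded, and (2a) gives $\bar\beta_{jt}\to\hat\beta_j$. Up to and including his next reset date, then,

$$\bar\theta_{jt}=\frac st\theta_{js}+\Big(1-\frac st\Big)\hat\theta_j+o(1). \tag{11}$$

Because $D_{2j}$ is a compact subset of the open set $D_{1j}$, the next reset comes after $(1+c)s$, for a fixed $c>0$ and all large $s$.

In either case there are $c>0$ and dates $s\to\infty$ such that $R_{js}$ is bounded and $j$ is not reset in $(s,(1+c)s]$. On such a stretch (2a) reads

$$iR_{ji}(\beta_{j,i+1}-\beta_{ji})'=\tfrac{i}{i+1}\,\alpha_{ji}\,z_{j,i-1}(z_{k(j),i}-\beta_{ji}z_{j,i-1})'.$$

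Sum over the stretch and divide by $s$. By lemma 2 the right side tends to $cM_j(\hat\beta)[S_j(\hat\beta)-\hat\beta_j]'$. On the left, $iR_{ji}$ has size and total variation $O(s)$, while $\beta_{ji}-\hat\beta_j\to0$. Summation by parts shows that the left side tends to zero.

Thus $P[\beta_t\to\hat\beta]>0$ implies $S(\hat\beta)=\hat\beta$, and hence $\hat\beta=\beta_f$. ∎

### D. Unstable Equilibria: Statement iii

**Lemma 3.** Under assumption 9b there are a closed ball $K\subset\Theta$ about $\theta_f$ and a number $p>0$ with the following property. For each $c$ and all sufficiently large $s$, the system run without a facility from any given $\theta_s\in K$ and $|x_s|\le cs^\delta$ leaves $K$ with probability at least $p$.

*Proof.* Put the origin at $\theta_f$. The argument uses a small number $\eta>0$. Constants $C$ do not depend on $\eta$, $c$, $s$, or the starting values, and $s$ is taken large given $\eta$ and $c$.

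*Step 1: a deterministic inequality.* Let $\Pi$ be the spectral projection of $h$ for its eigenvalues with positive real part. Choose $\lambda>0$ with $3\lambda$ below all those real parts. Rescaling a real Jordan basis gives Euclidean norms on the range and kernel of $\Pi$ such that, for small $\gamma>0$,

$$|(I+\gamma h)y|\ge(1+3\lambda\gamma)|y|\ \text{ on the range},\qquad |(I+\gamma h)y|\le(1+\lambda\gamma)|y|\ \text{ on the kernel}.$$

Use the norm $|y|=|\Pi y|+|(I-\Pi)y|$, and put $Q(y)=|\Pi y|-|(I-\Pi)y|$. If $y_{t+1}=(I+\gamma_th)y_t+\gamma_tf_t$ for $t\ge s$, then

$$Q(y_{t+1})\ge(1+2\lambda\gamma_t)Q(y_t)+\gamma_t(\lambda|y_t|-|f_t|).$$

Define

$$w_t=\prod_{i=s}^{t-1}(1+2\lambda\gamma_i)^{-1}\le C(s/t)^{2\lambda},\qquad \|y\|_w=\sum_{t\ge s}\gamma_tw_{t+1}|y_t|.$$

Multiply the inequality for $Q$ by $w_{t+1}$ and sum. If $\|y\|_w<\infty$, then $\liminf w_t|y_t|=0$, because $\sum\gamma_t=\infty$. In that case we obtain

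$$Q(y_s)+\lambda\|y\|_w\le\|f\|_w. \tag{12}$$

*Step 2: stationary noise.* Take $\eta<\lambda$. Choose $K$ of radius at most $\eta$, and $s$ large, so that $|\alpha_{jt}-1|\le\eta$ and $|Dg_t-h|\le\eta$ on $K$ for $t\ge s$. For small $\eta$, $A(\beta)$ contracts $|\cdot|_{\beta_f}$ by a fixed factor $\rho<1$ on $K$. Let $\sigma$ be the date of exit from $K$.

Let $x_t^*$ be the stationary state at $\beta_f$, driven by the same shocks after $s$. Let $\xi_{t+1}^*=U(\theta_f)m_{t+1}^*$ be its noise term, a stationary martingale difference with all moments finite. Subtracting the recursions for $x_t$ and $x_t^*$ gives

$$\|(x_t-x_t^*)1_{t<\sigma}\|_2\le C\eta+C\rho^{t-s}(1+cs^\delta).$$

By the formula for $m_{t+1}$, the martingale differences $d_{t+1}=(\xi_{t+1}-\xi_{t+1}^*)1_{t<\sigma}$ obey the same bound. Orthogonality then yields $\|\sum_{i\ge t}\gamma_id_{i+1}\|_2\le C\eta t^{-1/2}$ for $t\ge s$.

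Let $G$ be the event that $\sigma=\infty$ and $|\epsilon_t|\le t^\delta$ for all $t>s$. By the last estimate and (7), the series

$$\zeta_t=\sum_{i\ge t}\big[\theta_{i+1}-\theta_i-\gamma_ig_i(\theta_i)-\gamma_i\xi_{i+1}^*\big]$$

converges almost surely on $G$, and

$$E\big[|\zeta_t|1_G\big]\le C\eta t^{-1/2}. \tag{13}$$

*Step 3: the present value of the noise.* Solve $v_{t+1}=(I+\gamma_th)v_t+\gamma_t\xi_{t+1}^*$, taking the unstable roots forward and the others backward. With $\Phi_t=\prod_{i=s}^{t-1}(I+\gamma_ih)$, the solution is

$$v_t=\sum_{i=s}^{t-1}\gamma_i\Phi_t\Phi_{i+1}^{-1}(I-\Pi)\xi_{i+1}^*-\sum_{i\ge t}\gamma_i\Phi_t\Phi_{i+1}^{-1}\Pi\xi_{i+1}^*.$$

The matrices multiplying $\gamma_i\xi_{i+1}^*$ have norm at most $(t/s)^\lambda$ in the first sum and at most one in the second. Hence $\|v_t\|_2\le C(t/s)^\lambda s^{-1/2}$, and so $E\|v\|_w\le Cs^{-1/2}$.

The present value $Z=\sqrt s\,v_s$ has mean zero and lies in the range of $\Pi$. We claim that

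$$E|Z|^4\le C,\qquad E|Z|^2\ge1/C. \tag{14}$$

The first bound is Burkholder's inequality. For the second, $\Phi_{i+1}$ is bounded for $s\le i<2s$, so those terms alone contribute at least $E|\Pi\xi^*|^2/C$. It remains to check that this quantity is positive. Equation (5) at $\beta_f$ gives

$$L(\theta_f)[X_t^*-N(\beta_f)]=\xi_{t+1}^*+U(\theta_f)(X_t^*-X_{t+1}^*).$$

The $\beta$ block of the left side is $q_t$, and the last term telescopes. So $\Gamma$ exists and equals the covariance matrix of the $\beta$ block of $\xi^*$. By (4), the $\beta$ block of $\Pi(\beta,R)$ is $\Pi_0\beta$. Assumption 9b thus gives $E|\Pi\xi^*|^2>0$.

*Step 4: two sample paths.* On $G$, the sequence $y_t=\theta_t+\zeta_t-v_t$ satisfies

$$y_{t+1}=(I+\gamma_th)y_t+\gamma_t[g_t(\theta_t)-h\theta_t-h\zeta_t].$$

After discarding a null set, $\|v\|_w$, $\|\zeta\|_w$, and hence $\|y\|_w$ are finite on $G$.

Take any two sample paths $\omega,\tilde\omega\in G$, and let $\Delta$ denote the difference between them. Since $g_t-h$ is $\eta$-Lipschitz on $K$, inequality (12) applies to $\Delta y$ with

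$$|f_t|\le\eta|\Delta y_t|+\eta|\Delta v_t|+C|\Delta\zeta_t|.$$

Because $\eta<\lambda$, it yields $Q(\Delta y_s)\le\eta\|\Delta v\|_w+C\|\Delta\zeta\|_w$. On the other hand, $\Delta\theta_s=0$ and $\Delta v_s$ lies in the range of $\Pi$, so $Q(\Delta y_s)\ge|\Delta v_s|-|\Delta\zeta_s|$. Therefore

$$|Z(\omega)-Z(\tilde\omega)|\le W(\omega)+W(\tilde\omega),\qquad W=\sqrt s\,\big(\eta\|v\|_w+C\|\zeta\|_w+|\zeta_s|\big). \tag{15}$$

By (13) and step 3, $E[W1_G]\le C\eta$. The event $G'=G\cap\{W\le\sqrt\eta\}$ thus has probability at least $P(G)-C\sqrt\eta$. By (15), $Z$ varies by at most $2\sqrt\eta$ on $G'$. Drawing $\omega$ and $\tilde\omega$ independently and using (14) and the Cauchy–Schwarz inequality, we find

$$2/C\le E|Z(\omega)-Z(\tilde\omega)|^2\le4\eta+C\sqrt{1-P(G')}.$$

Hence $1-P(G')\ge3p$ for some $p>0$ that is the same for all small $\eta$.

Fix $\eta$ so small that $P(G)\le P(G')+p$. For large $s$, the condition on shocks in the definition of $G$ fails with probability at most $p$. It follows that $P[\sigma<\infty]\ge p$. ∎

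To finish, work on the event $\beta_t\to\beta_f$. By assumption 3, (10) and (11) apply with $\hat\beta=\beta_f$.

Suppose that agent $j$ is reset infinitely often. Along a subsequence of his reset dates, $\theta_{js}$ converges to some $(\beta_{jf},R)\in D_{2j}$. By (11), his subsequent trial values lie within $o(1)$ of the segment in assumption 9a. A late date in this subsequence is thus followed by no further reset, which is a contradiction. So resets cease, and $\theta_t\to\theta_f$.

Let $G_n$ be the event that, from date $n$ on, there is no reset and $\theta_t\in K$. We have shown that the $G_n$ cover $\{\beta_t\to\beta_f\}$ up to a null set. On $G_n\cap\{\beta_t\to\beta_f\}$, lemmas 2 and 3 give $P(G_n\mid\mathcal F_s)\le1-p$ for all large $s$. Lévy's law gives $P(G_n\mid\mathcal F_s)\to1$ almost surely on the same event. Each such event is therefore null. ∎

## IV. Six Counterexamples

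In every example the $\epsilon_t$ are independent fair signs, $\alpha_{jt}=1$, and each agent's regressor is a current or lagged shock. Hence $M_j=1$. Write $y_{jt}$ for the variable that agent $j$ forecasts. If $R_{jt}=1$, then (2) becomes

$$(t+1)\bar\beta_{j,t+1}=t\beta_{jt}+z_{j,t-1}y_{jt},\qquad \bar R_{j,t+1}=1. \tag{16}$$

The state consists of the displayed variables and the shocks needed to generate them. In each case $T(\beta)$ is nilpotent, $\beta_f=0$, and assumptions 1–5 hold.

Except in examples 3 and 6, both agents observe $\epsilon_t$ and share a target $y_t$, a facility, and initial values. We then write $\beta_t$ for their common estimate and regard $T$ and $V$ as functions of $\beta_a$. Unless otherwise stated, $R_j$ starts at one.

Examples 1–4 satisfy all the printed hypotheses of statement i. Each violates just one of our additions.

**Example 1 (the hidden state explodes).** Let $y_t=u_{1t}+u_{2t}$, where

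$$u_{1t}=4\max(\beta_{t-1},0)^3u_{2,t-1},\qquad u_{2t}=4\max(-\beta_{t-1},0)^3u_{1,t-1}.$$

Under fixed beliefs $u$ vanishes, so $S=0$. Take $D_{1j}=(-2,2)\times(\frac12,2)$ and $D_{2j}=[-1,1]\times\{1\}$, and let a reset at $t$ set $\beta_t=(-1)^t$. Start at $t=2$ with $\beta=1$ and $u=(0,16)$. By induction $y_t=4^t$, and (16) forces a reset at every date. Thus $\beta_t=(-1)^t$.

**Example 2 (beliefs approach the edge of $D_A$).** For $\beta<1$ let

$$u_t=\beta_{t-1}\epsilon_t,\qquad y_t=\frac{\beta_{t-1}}{(1-\beta_{t-1})^2}\,(\beta_{t-1}\epsilon_{t-1}-u_{t-1}).$$

Again $S=0$. Take $D_{1j}=(-1,1)\times(\frac12,2)$ and $D_{2j}=\{(0,1)\}$. The path $\beta_t=1-1/t$, $y_t=\epsilon_{t-1}$ solves the system for $t\ge3$. The whole state is bounded and no reset occurs, yet $\beta_t\to1$.

**Example 3 (uncoordinated resets).** Both agents observe $\epsilon_t$. Let $y_{at}=-\beta_{b,t-1}^2\epsilon_{t-1}$ and $y_{bt}=0$, so that $S=(-\beta_b^2,0)$. Take $D_{2a}=\{(1,2)\}$ and $D_{2b}=\{(1,1)\}$. With $u=e^{-\tau}$, the trajectory from $D_2$ is $\theta_a=(u,1+u)$, $\theta_b=(u,1)$. Let $D_{1j}$ be the open $0.1$-neighborhood of agent $j$'s segment.

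Start $b$ at $(0,1)$, where he remains. Agent $a$'s trajectory from $(1,2)$ is now $(2u/(1+u),\,1+u)$. At $u=\frac12$ its distance from his segment is $1/(6\sqrt2)>0.1$. His recursion is an Euler scheme for this trajectory. If he starts at $(1,2)$ at a late date, he is therefore reset to $\beta_a=1$ infinitely often.

**Example 4 (attraction without stability).** On the cylinder $(-2,2)\times\mathbb R/6\mathbb Z$, take the vector field $F(\beta)=(-\beta^{(1)},f(\beta^{(2)}))$. Here $f$ is smooth, is positive except at zero, and satisfies $f(u)=u^2$ on $[-1,1]$. Every trajectory converges to the origin, some after going around the cylinder. Embed the cylinder in the plane as an annulus, leaving the square $[-1,1]^2$ fixed, and transport $F$ with it. Let

$$y_t=[\beta_{t-1}+F(\beta_{t-1})]\epsilon_{t-1},\qquad D_{1j}=(-1,1)^2\times(\tfrac12,2),\qquad D_{2j}=\{\theta_{jf}\}.$$

There are solutions $\beta_t=(0,u_t)$, and between resets they obey $(t+1)u_{t+1}=tu_t+u_{t-1}+u_{t-1}^2$. Once two successive values are at least $m>0$, all later ones are too, until the next reset. The increments are then at least $m^2\gamma_t-O(t^{-2})$, so the trial value reaches one and $u_t$ is reset to zero. The lagged term makes the next two values positive, and the cycle repeats.

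**Example 5 (the facility creates a limit).** If $D_{1j}=D_{2j}$ is a single point, beliefs are constant at an arbitrary value. So statement ii fails without assumption 8.

For assumption 9a, let $y_t=2\beta_{t-1}\epsilon_{t-1}+\epsilon_t$, $D_{1j}=(-1,1)\times(\frac32,3)$, and $D_{2j}=\{(0,2)\}$. The vector $(1,1)'$ spans the range of $\Gamma$ and is an eigenvector of $\mathcal M$ with eigenvalue one. Thus assumptions 8 and 9b hold. After a reset at $s$ we have $R_t=1+s/t$, so the next reset comes by date $2s$. In between,

$$\beta_{t+1}=\beta_t+\gamma_tR_t^{-1}(2\beta_{t-1}-\beta_t+\epsilon_{t-1}\epsilon_t),\qquad \beta_s=0.$$

The martingale $\sum\gamma_tR_t^{-1}\epsilon_{t-1}\epsilon_t$ converges. By Gronwall's lemma, $\beta_t$ converges almost surely to the unstable equilibrium.

**Example 6 (sampling errors cancel).** There is no facility. Let $z_{at}=\epsilon_{t-1}$, $z_{bt}=\epsilon_t$, and

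$$y_{at}=\epsilon_{t-1}-\epsilon_{t-3}+2(\beta_{a,t-1}\epsilon_{t-2}-\beta_{b,t-1}\epsilon_{t-4}),\qquad y_{bt}=\epsilon_t-\epsilon_{t-2}.$$

Then $S=(2\beta_a,0)$, so $\mathcal M$ has the eigenvalue one. Nevertheless,

$$\beta_{at}=\epsilon_{t-2}\epsilon_{t-3}/t,\qquad \beta_{bt}=\epsilon_{t-1}\epsilon_{t-2}/t$$

makes the term in parentheses vanish and solves (16). With matching initial values, $\beta_t\to\beta_f$ on every path. Here $\Gamma=0$, although the equilibrium forecast errors have covariance matrix $2I$. Nonsingular forecast errors are therefore no substitute for assumption 9b.

## V. Extensions

Uniqueness of the equilibrium entered only in the last line of the proof of statement ii. With several equilibria, statements i, iii, and iv apply at each one that satisfies their other hypotheses, and statement ii applies to points that are not equilibria.

Assumptions 8 and 9a served only to handle infinitely many resets. For an arbitrary facility, the other hypotheses of statements ii and iii still give probability zero to the event that resets cease and beliefs converge to the point in question.

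Example 6 relies on special initial beliefs. We have not determined whether assumption 9b can be dropped when initial beliefs have a density, in the manner of Qiu et al. (2026).

## Appendix

These are the first six assumptions of Marcet and Sargent (1989a), in our notation.

**Assumption 1.** $S$ has exactly one fixed point $\beta_f$ in $D_s$.

**Assumption 2.** On $D_s$, $T$ has two derivatives and $V$ has one. We take the derivatives to be continuous, and use only that $T$ and $V$ are $C^1$.

**Assumption 3.** $M_a(\beta_f)$ and $M_b(\beta_f)$ are invertible.

**Assumption 4.** Each sequence $\alpha_{jt}$ is positive and nondecreasing, tends to one, and has increments $O(1/t)$.

**Assumption 5.** The $\epsilon_t$ are independent and identically distributed, with finite moments of every order.

**Assumption 6.** Almost surely, $z_{at}$, $z_{bt}$, $R_{at}$, and $R_{bt}$ are bounded along some common sequence of dates tending to infinity. Our proposition uses assumption 6′ instead.
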